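# EXACTLY ATTAINABLE BOUNDARY DISPLACEMENTS IN FREE MATERIAL OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which boundary displacements a free material can produce under finitely many given loads, in a Lipschitz body in two or three dimensions. We show that any family of traces of $W^{1,p}$ fields, $p>2$, whose work matrix is symmetric and positive definite is produced exactly by one measurable, bounded, uniformly positive definite material. The material bounds needed are given, up to a constant factor, by an energy inequality. For finitely many linear constraints on boundary displacements, the attainable set therefore lies between two spectrahedra that differ only by a constant factor in the material bounds. This factor is independent of the bounds, but it is not explicit.

**Key words.** structural optimization, material optimization, displacement constraints, exact realizability, semidefinite programming

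**AMS subject classifications.** 74B05, 74P05, 35R30, 90C22

## 1. Introduction

In free material optimization (FMO) the elasticity tensor is chosen at every point of a body, subject to bounds on its trace. Haslinger, Kočvara, Leugering and Stingl [6] added state constraints and a lower bound $E\succeq\varepsilon I$. They proved by H-convergence that the resulting multidisciplinary problem (MDFMO) has a solution. In their first example, part of the boundary is required to move against the load applied to it.

The existence theorem presupposes that such requirements can be met. Which boundary displacements can one admissible material produce under several given loads, and how small must $\varepsilon$ be? Betti's reciprocity and an energy inequality are necessary, and both are convex conditions on the displacements. We prove that they are also sufficient, if the material bounds are changed by a constant factor and the energy norm is replaced by a $W^{1,p}$ norm with any $p>2$. The factor stays bounded as $\varepsilon\to0$.

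The closest earlier result is due to Camar-Eddine and Seppecher [2]. In three dimensions, every nonnegative lower semicontinuous quadratic functional vanishing on rigid motions is a limit of elastic energies. This gives approximate realization, with no bound on the contrast. Milton and Cherkaev [9] realize any constant positive definite tensor as an effective tensor. Exact characterizations are known for finite spring networks [2, 5, 10]. Necessary energy inequalities for boundary data appear, for conductivity, in [1]. The different question of realizing free materials by composites is studied in [13].

To our knowledge, neither exact realization of arbitrary finite families of boundary data by an elastic continuum nor the order of the material bounds it needs was known. A direct construction meets an algebraic obstacle: with more than three loads in the plane, or six in space, the strains are linearly dependent at every point, and the stresses must obey the same relations.

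Section 2 states the results. Section 3 gives an approximate realization, using trusses of the kind introduced in [2, 5, 10] and the Prager–Synge identity [12]. Section 4 removes the error by an iteration in the spirit of convex integration [11]: most of a cube is filled with material, and the same problem reappears on small cubes along its boundary. Section 5 returns to MDFMO problems.

Throughout, $N\in\{2,3\}$ and $\bar N=N(N+1)/2$. The space $\mathbb S^N$ of symmetric matrices, with inner product $\langle\cdot,\cdot\rangle$, is identified with $\mathbb R^{\bar N}$. Matrix norms are Frobenius norms, $e(u)$ is the linearized strain, and rigid motions are infinitesimal. For a family $a_1,\dots,a_M$ and $\lambda\in\mathbb R^M$ we write $a_\lambda=\sum_i\lambda_ia_i$.

## 2. The mathematical model and attainable displacements

### 2.1. The model

Let $\Omega\subset\mathbb R^N$ be a bounded Lipschitz domain. Let $\Gamma,\Gamma_0$ be disjoint nonempty open subsets of $\partial\Omega$, and put $\mathcal V=\{v\in H^1(\Omega;\mathbb R^N)\mid v=0\text{ on }\Gamma_0\}$. As in [6], we consider the sets of measurable materials $E:\Omega\to\mathbb S^{\bar N}$

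$$\mathcal E^{\alpha,\beta}=\{E\mid \alpha I\preceq E\preceq\beta I\},\qquad
\mathcal E^\varepsilon=\Big\{E\;\Big|\; E\succeq\varepsilon I,\ \operatorname{Tr}E\le\bar\rho,\ \int_\Omega\operatorname{Tr}E\le\bar v\Big\}.$$

The first notation is also used on other domains. We set $b=\min\{\bar\rho,\bar v/|\Omega|\}$.

Fix linearly independent loads $f_1,\dots,f_M\in L^2(\Gamma;\mathbb R^N)$. For a material $E$, let $u_i\in\mathcal V$ solve

$$\int_\Omega\langle Ee(u_i),e(v)\rangle=\int_\Gamma f_i\cdot v\qquad\forall v\in\mathcal V.\tag{2.1}$$

The *response* of $E$ is the family of traces $(u_1|_{\partial\Omega},\dots,u_M|_{\partial\Omega})$. Let $\mathcal U^\varepsilon$ be the set of responses of all $E\in\mathcal E^\varepsilon$.

### 2.2. The main results

For $2\le p<\infty$, let $\mathcal G_p$ be the space of $g\in W^{1-1/p,p}(\partial\Omega;\mathbb R^N)$ vanishing on $\Gamma_0$, with norm $\|g\|_p$. The *work matrix* of $\mathbf g\in\mathcal G_p^M$ has entries $W(\mathbf g)_{ij}=\int_\Gamma f_i\cdot g_j$. Define the convex set

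$$\mathcal C_p(\alpha,\beta)=\big\{\mathbf g\in\mathcal G_p^M\ \big|\ W(\mathbf g)\in\mathbb S^M,\ \ \alpha\|g_\lambda\|_p^2+\beta^{-1}|\lambda|^2\le\lambda^\top W(\mathbf g)\lambda\ \ \forall\lambda\big\}.$$

**THEOREM 2.1.** *Let $p>2$. There is a constant $K$, depending only on $\Omega,\Gamma,\Gamma_0,p$ and the loads, such that for all $\varepsilon,\bar\rho,\bar v>0$*

$$\mathcal C_p(K\varepsilon,\,b/K)\ \subset\ \mathcal U^\varepsilon\ \subset\ \mathcal C_2(\varepsilon/K,\,Kb).$$

**COROLLARY 2.2.** *Suppose that $\Omega\cup(\partial\Omega\setminus\overline{\Gamma_0})$ is regular in the sense of Gröger (see [7]). Then $\mathbf g$ is the response of a material in some $\mathcal E^{\alpha,\beta}$, $0<\alpha<\beta$, if and only if $W(\mathbf g)$ is symmetric positive definite and $\mathbf g\in\mathcal G_p^M$ for some $p>2$. The "if" part does not need the regularity assumption.*

*Proof.* Such a $\mathbf g$ belongs to $\mathcal C_p(K\varepsilon,b/K)$ for small $\varepsilon$ and large $b$. Conversely, (2.1) shows that the work matrix of a response is symmetric positive definite. By [7], under the regularity assumption there is $p_0>2$ such that the mixed problem with $E\in\mathcal E^{\alpha,\beta}$ has its solution in $W^{1,p}$ whenever the load is bounded on $W^{1,p'}$, $2\le p\le p_0$. Loads in $L^2(\Gamma)$ are bounded on $W^{1,p'}$ for $p\le3$. ∎

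**REMARK 2.3.** The first inclusion of Theorem 2.1 is false for $p=2$, since some $\mathbf g\in\mathcal G_2^M$ with $W(\mathbf g)=I$ belong to no $\mathcal G_p^M$, $p>2$. Note also that the shape of the target restricts only $\varepsilon$. Every $\mathbf g\in\mathcal G_p^M$ with symmetric $W(\mathbf g)\succeq(2K/b)I$ is tracked with zero error once $\varepsilon$ is small enough.

### 2.3. States and boundary data

A *state* on a bounded Lipschitz domain $G$ is a pair $w=(u,\sigma)\in H^1(G;\mathbb R^N)\times L^2(G;\mathbb S^N)$ with $\operatorname{div}\sigma=0$. No constitutive law is assumed. Its *boundary data* are the trace of $u$ and the traction $t(v)=\int_G\langle\sigma,e(v)\rangle$. Tractions are *balanced*, that is, they vanish on rigid motions.

A *tuple* $\mathbf w=(w_1,\dots,w_M)$ of states is *$E$-elastic* if $\sigma_i=Ee(u_i)$ for all $i$. We put

$$|\mathbf w|^2=\sum_i\big(|e(u_i)|^2+|\sigma_i|^2\big),\qquad W_G(\mathbf w)_{ij}=\int_G\langle\sigma_i,e(u_j)\rangle .$$

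The $L^p$ norms of $\mathbf w$ are those of $|\mathbf w|$. The matrix $W_G$ depends only on the boundary data. If a tuple is replaced on a subdomain by one with the same boundary data there, the result is a tuple on $G$ with unchanged boundary data.

Theorem 2.1 will follow from the next result.

**THEOREM 2.4.** *Let $p>2$. There is $K=K(\Omega,M,p)$ with the following property. Let $\mathbf w$ be a tuple in $L^p(\Omega)$ with $W_\Omega(\mathbf w)$ symmetric positive definite, and let $\alpha,\beta>0$ satisfy*

$$\alpha\|e(u_\lambda)\|_{L^p}^2+\beta^{-1}\|\sigma_\lambda\|_{L^p}^2\le\lambda^\top W_\Omega(\mathbf w)\lambda\qquad\forall\lambda.\tag{2.2}$$

*Then there are $E\in\mathcal E^{\alpha/K,K\beta}$ and an $E$-elastic tuple with the boundary data of $\mathbf w$.*

## 3. Approximate realization

Until Section 4.2 we fix $2<p<3$. For a cube $Q$, let $X(Q)$ be the space of pairs $(g,t)\in W^{1-1/p,p}(\partial Q)\times W^{-1/p,p}(\partial Q)$ with $t$ balanced. It contains the boundary data of all states in $L^p(Q)$. We use two standard facts.

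**(F1)** Let $G$ be a bounded Lipschitz domain and $1<s<\infty$. A bounded functional $\ell$ on $W^{1,s'}(G;\mathbb R^N)$ that vanishes on rigid motions has the form $\int_G\langle\tau,e(\cdot)\rangle$ with $\|\tau\|_{L^s}\le C\|\ell\|$. This follows from Korn's inequality and the Hahn–Banach theorem.

**(F2)** The embeddings $H^1(\partial Q)\subset W^{1-1/p,p}(\partial Q)$ and $L^2(\partial Q)\subset W^{-1/p,p}(\partial Q)$ are compact, because $p<2N/(N-1)$.

### 3.1. Trusses

Consider finitely many *terminals* in the open faces of $Q$, divided into $M$ colors. Assume that the terminals of each color are not contained in a union of two lines. Choose distinct *ground nodes* $o_1,\dots,o_{N-1}\in Q$ whose affine hull, the *axis*, contains no terminal. Let $r$ be a nonzero rigid motion vanishing on the axis.

The *moment* of a force $F$ at $x$ is $F\cdot r(x)$. It does not change when $x$ slides along the line of action. For $x$ off the axis, the vectors $o_l-x$ form a basis of $r(x)^\perp$.

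Let $F_1,\dots,F_n$ be balanced forces at the terminals $x_1,\dots,x_n$ of one color, with lines of action $\ell_k$. We call them *generic* if

- each $F_k$ is transversal to its face and has nonzero moment;
- $\ell_k\ne\ell_{k+1}$ and $\mu_k:=\sum_{l\le k}F_l\cdot r(x_l)\neq0$ for $k<n$.

Generic systems are dense among balanced ones. Indeed, it suffices to avoid the kernels of the functionals $\mu_k$, $k<n$, and of finitely many functionals $F_k\cdot a$ with $a\ne0$. A functional $\sum_l F_l\cdot c_l$ vanishes on all balanced systems only if $(c_l)$ is the restriction of a rigid motion. None of ours has this form, because a rigid motion is determined by its values on any set not contained in a line.

**LEMMA 3.1.** *Given generic balanced forces of each color, there is a finite truss with the following properties.*

1. *Bars meet only at their ends. Each terminal has one bar, parallel to its force. All other nodes lie in $Q$.*
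2. *For each color $i$ there are axial bar forces in equilibrium with the forces of that color. There is a distinguished bar, the $i$-th spring, in which the axial forces of the other colors vanish.*
3. *Any displacements of the terminals extend to nodal displacements with zero linearized elongation in all bars except the springs.*

*Proof.* For $N=3$, start with the bar $o_1o_2$. We treat the colors in turn. Put $y_1=x_1$ and $G_1=F_1$. Suppose that $k<n$ and that a force $G_k$ of moment $\mu_k$ acts at $y_k$.

Choose $z_k\in Q$ near $y_k$ on the line $y_k+\mathbb RG_k$, and join it to $y_k$ and to the ground nodes. Then choose $y_{k+1}\in Q\cap\ell_{k+1}$ near $x_{k+1}$, and join it to $x_{k+1}$ and $z_k$. We require

$$z_k\notin\ell_{k+1},\qquad (y_{k+1}-z_k)\cdot r(z_k)\ne0,\qquad y_{k+1}\notin\ell_{k+2}\ \text{ if }k+2\le n.$$

These conditions exclude only finitely many positions. For the second one, note that a line of nonzero moment lies in no hyperplane containing the axis.

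Decompose $G_k$ at $z_k$ into forces along the ground bars and a force $H_{k+1}$ along $z_ky_{k+1}$. The latter has moment $\mu_k\ne0$, and it is not parallel to $F_{k+1}$. Put $G_{k+1}=H_{k+1}+F_{k+1}$.

The last node $y_n$ is also joined to the ground nodes. These bars carry $G_n$, since $\mu_n=0$. The forces arriving at the ground nodes are balanced. Hence they cancel if $N=2$ and are carried by $o_1o_2$ if $N=3$. The spring is $x_ny_n$.

To extend given displacements, keep the ground nodes fixed and visit $z_1,y_2,z_2,\dots,y_n$ in order. At each of these nodes, the bars leading to terminals, ground nodes and visited nodes have linearly independent directions, apart from the spring. So the node can be moved to give these bars zero elongation.

It remains to deal with intersections. Each new node $\zeta$ moves on a line through its base, which is $y_k$ or $x_{k+1}$. This line is not parallel to any earlier bar at the base. For $\zeta$ near the base, the short bar to the base therefore meets the earlier truss only there. The other new bars join $\zeta$ to nodes off that line. For all but finitely many $\zeta$, their lines contain no further node and no earlier crossing.

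Thus the only unwanted intersections are transversal crossings of two bars. As in [5], insert a node at each crossing. The axial forces are unchanged, and the two axial components of its displacement can be prescribed independently. If a spring is subdivided, one of its parts is kept as the spring. ∎

### 3.2. From trusses to states

**LEMMA 3.2.** *Let $(g_i,t_i)\in X(Q)$ for $i\le M$, let $A_{ij}=t_i(g_j)$, and let $\eta>0$. There are a tuple $\mathbf w^*$ on $Q$ and disjoint sets $Z_i\Subset Q$ of positive measure such that:*

1. *its boundary data $(g_i^*,t_i^*)$ are within $\eta$ of $(g_i,t_i)$ in $X(Q)$;*
2. *$u_i^*$ is Lipschitz, $t_i^*$ is bounded, and $\sigma_i^*$ is bounded near $\partial Q$;*
3. *on $Z_i$, the stress $\sigma_i^*$ is constant and $\sigma_j^*=0$ for $j\ne i$;*
4. *$\langle\sigma_i^*,e(u_j^*)\rangle=A_{ij}\,\mathbf 1_{Z_i}/|Z_i|$ almost everywhere.*

*Proof. Step 1: discrete data.* The balanced tractions annihilating all $g_j$ form an infinite-dimensional space. After a small perturbation that preserves $A$, we may therefore assume that the $t_i$ are linearly independent. Choose boundary displacements $\psi_k$ with $t_i(\psi_k)=\delta_{ik}$.

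Divide the faces of $Q$ into cells of side $h$. In the interior of each cell choose, by a fixed pattern, $M$ disjoint closed $(N-1)$-cubes, one *patch* of each color.

A Lipschitz displacement can be flattened so that it is constant on every patch, with bounded Lipschitz constant and uniform error $O(h)$. A continuous traction can be concentrated on the patches of one color, with the same resultant in each cell. The resulting piecewise constant functions are bounded and converge weakly as $h\to0$. By (F2) and density, we obtain approximations $g_j^*,\psi_k^*,t_i^*$ of these forms, with $t_i^*$ of color $i$, that converge in the norms of $X(Q)$.

We make three corrections, each tending to zero with $h$. First, we balance $t_i^*$, using approximations of color $i$ to fixed tractions dual to a basis of the rigid motions. Second, we perturb it so that the patch resultants, placed at the patch centers, are generic. Third, we add combinations of the $\psi_k^*$ to $g_j^*$ so that $t_i^*(g_j^*)=A_{ij}$ exactly.

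*Step 2: thickening.* Apply Lemma 3.1 with the patch centers as terminals. Replace each interior node by a ball of radius $\rho$. Replace each terminal by the prism $\{x+sa\mid x\in P,\ 0<s<\rho\}$, where $P$ is its patch and $a$ is the inward unit direction of its bar. Call these balls and prisms *joints*. For small $\rho$, their closures are disjoint and meet only their own bars.

Replace the bars by cylinders so thin that they meet one another only inside joints. Terminal cylinders start at $s=\rho/2$.

Let $\sigma_i^0$ be the sum of the constant uniaxial stresses in the cylinders that carry the axial forces of color $i$. On the part $s<\rho/4$ of each prism of color $i$, add the constant multiple of $a\otimes a$ with traction $t_i^*$ on $P$. The functional

$$v\mapsto t_i^*(v)-\int_Q\langle\sigma_i^0,e(v)\rangle$$

is a sum of uniform axial forces on end sections inside the joints. In each joint these forces are balanced. By (F1) they are carried by an $L^2$ stress in the ball, or in the part $s>\rho/4$ of the prism. Adding these stresses to $\sigma^0_i$ gives $\sigma_i^*$.

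For $u_j^*$, extend the values of $g_j^*$ at the terminals by Lemma 3.1. On each joint let $u_j^*$ equal the nodal displacement. On each cylinder let it depend only on the axial coordinate, being constant on the end thirds and affine on the middle third. Together with $g_j^*$ on $\partial Q$, this defines a Lipschitz function, which we extend to $Q$.

Let $Z_i$ be the middle third of the $i$-th spring. The product $\langle\sigma_i^*,e(u_j^*)\rangle$ is constant on $Z_i$ and zero elsewhere. Its integral is $t_i^*(g_j^*)=A_{ij}$. ∎

### 3.3. From states to materials

In the next lemma $A$ may be singular, and $K$ does not depend on $\theta$. Both features are needed for the uniformity in Theorem 2.1.

**LEMMA 3.3.** *Let $(g_i,t_i)\in X(Q)$, let $A=(t_i(g_j))$ be diagonal and positive semidefinite, and let $\eta>0$. There is $K$ such that for every $\theta\in(0,1]$ there are $E\in\mathcal E^{\theta/K,K/\theta}$ and an $E$-elastic tuple $\tilde{\mathbf w}$ on $Q$ whose boundary data are within $\eta$ of $(g_i,t_i)$ in $X(Q)$, and*

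$$W_Q(\tilde{\mathbf w})\preceq(1+\eta)A+\eta\theta I.\tag{3.1}$$

*Proof.* We may take $Q=(-\frac12,\frac12)^N$. Let $\mathbf w^*$ be given by Lemma 3.2 with $\eta/2$. Below, $C$ may depend on $\mathbf w^*$, but not on $\theta$ or $\delta$.

Let $1/\delta$ be a large integer and $\Lambda=Q\setminus(1-2\delta)\overline Q$. Put $\vartheta=\theta\delta$ on $\Lambda$ and $\vartheta=\theta\delta^2$ elsewhere. Since $\mathbf w^*$ is bounded near $\partial Q$, we have $\int_Q\vartheta|\mathbf w^*|^2\le C\theta\delta^2$.

Let $\Pi(x)$ be the orthogonal projection onto the span of the $\sigma_i^*(x)$, and define

$$E=\begin{cases}|Z_i|A_{ii}^{-1}\,\sigma_i^*\otimes\sigma_i^*+\vartheta I&\text{on }Z_i\text{, if }A_{ii}>0,\\ \vartheta^{-1}\Pi+\vartheta(I-\Pi)&\text{elsewhere.}\end{cases}$$

Write $\|\xi\|_E^2=\int_Q\langle E\xi,\xi\rangle$. In the first case $Ee(u_\lambda^*)-\sigma_\lambda^*=\vartheta e(u_\lambda^*)$. In the second case $\Pi e(u_\lambda^*)=0$. Hence

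$$\|Ee(u_\lambda^*)-\sigma_\lambda^*\|^2_{E^{-1}}\le C\theta\delta^2|\lambda|^2,\qquad \|e(u_\lambda^*)\|_E^2\le\lambda^\top A\lambda+C\theta\delta^2|\lambda|^2.\tag{3.2}$$

Let $\hat{\mathbf w}$ be the $E$-elastic tuple satisfying the Robin conditions $\hat\sigma_in+\hat u_i=t_i^*+g_i^*$ on $\partial Q$. Put $v_i=\hat u_i-u_i^*$ and $\tau_i=\hat\sigma_i-\sigma_i^*$. Then $\tau_in=-v_i$ on $\partial Q$. Expanding the square of $\tau_\lambda-Ee(v_\lambda)=Ee(u^*_\lambda)-\sigma^*_\lambda$ gives

$$\|\tau_\lambda\|_{E^{-1}}^2+\|e(v_\lambda)\|_E^2+2\|v_\lambda\|^2_{L^2(\partial Q)}\le C\theta\delta^2|\lambda|^2.\tag{3.3}$$

By (3.2), (3.3) and Young's inequality,

$$W_Q(\hat{\mathbf w})\preceq(1+\delta)A+C\theta\delta I.\tag{3.4}$$

On $\Lambda$, both $E$ and $E^{-1}$ are at least $\theta\delta I$. Thus (3.3) yields $\int_\Lambda(|\tau_i|^2+|e(v_i)|^2)\le C\delta$. The layer $\Lambda$ is tiled by cubes of side $\delta$, each with a face on $\partial Q$. Korn's inequality on these cubes gives

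$$\int_\Lambda|\nabla v_i|^2\le C\int_\Lambda|e(v_i)|^2+\frac C\delta\int_{\partial Q}|v_i|^2\le C\delta .$$

Therefore $\int_\Lambda(|\nabla\hat u_i|^2+|\hat\sigma_i|^2)\le C\delta$. By Fubini's theorem there is $s\in(1-2\delta,1)$ such that the boundary data of $\hat{\mathbf w}$ on $sQ$ are bounded by $C$ in $H^1\times L^2$.

Define $\tilde u_i(x)=\hat u_i(sx)/s$ and $\tilde\sigma_i(x)=\hat\sigma_i(sx)$. This tuple is elastic on $Q$ for the material $E(s\,\cdot)$. The bound on $\Lambda$ gives $\|\hat u_i(s\,\cdot)-\hat u_i\|_{L^2(\partial Q)}\le C\delta$. It also gives $\int_{Q\setminus sQ}\langle\hat\sigma_i,e(\varphi)\rangle=O(\delta)$ for each smooth $\varphi$.

Together with (3.3), this shows that the boundary data of $\tilde{\mathbf w}$ converge weakly in $H^1\times L^2$ to those of $\mathbf w^*$ as $\delta\to0$, however $\theta$ varies. By (F2) they converge in $X(Q)$, uniformly in $\theta$.

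Finally, $W_Q(\tilde{\mathbf w})\preceq s^{-N}W_Q(\hat{\mathbf w})$, so (3.4) implies (3.1) for small $\delta$. Fix a sufficiently small $\delta$ and take $K=\delta^{-2}$. ∎

## 4. Exact realization

### 4.1. Exact realization in a cube

We first show that work can be moved between neighboring regions.

**LEMMA 4.1.** *Let a ball $B$ be halved by a hyperplane into $B^\pm$. For every tuple $\mathbf w$ on $B$ and every $T\in\mathbb R^{M\times M}$ there is a smooth tuple $\mathbf z$, compactly supported in $B$, such that*

$$W_{B^\pm}(\mathbf w+\mathbf z)=W_{B^\pm}(\mathbf w)\pm T,\qquad \sup|\mathbf z|^2\le C(N,M)\,|T|/|B|.$$

*Proof.* We may assume that $T\ne0$, that $B$ is the unit ball, and that the hyperplane is $x_N=0$. For $\phi\in C_c^\infty(B)$ put

$$\tau_{11}=\partial_N^2\phi,\qquad \tau_{1N}=\tau_{N1}=-\partial_1\partial_N\phi,\qquad\tau_{NN}=\partial_1^2\phi,$$

with all other entries zero. Then $\operatorname{div}\tau=0$. For $v=(0,\dots,0,-\tau_{NN})$ we have $\int_{B^+}\langle\tau,e(v)\rangle=\int_{x_N=0}\tau_{NN}^2$. So we can fix $3M$ such states $(v_k,\tau_k)$, with disjoint supports, satisfying $\int_{B^+}\langle\tau_k,e(v_l)\rangle=\delta_{kl}$.

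The $2M$ linear conditions

$$\int_{B^+}\langle\tau_a,e(u_i)\rangle=\int_{B^+}\langle\sigma_i,e(v_a)\rangle=0,\qquad i\le M,$$

have orthonormal solutions $a^1,\dots,a^M\in\mathbb R^{3M}$. Put

$$z_i=\Big(|T|^{1/2}v_{a^i},\ |T|^{-1/2}\sum_kT_{ik}\tau_{a^k}\Big).$$

This gives the bound and the identity on $B^+$. The identity on $B^-$ follows because $W_B$ is unchanged. ∎

For a cube $Q$ write

$$[\mathbf w]_Q=\Big(\frac1{|Q|}\int_Q|\mathbf w|^p\Big)^{1/p},\qquad\mathcal N_Q(\mathbf w)=|Q|\,[\mathbf w]_Q^2 .$$

Then $|W_Q(\mathbf w)|\le\|\mathbf w\|_{L^2(Q)}^2\le\mathcal N_Q(\mathbf w)$. We call $\mathbf w$ *$\theta$-passive* on $Q$ if $W_Q(\mathbf w)$ is symmetric and $W_Q(\mathbf w)\succeq\theta\,\mathcal N_Q(\mathbf w)I$. This property is invariant under multiplication of $\mathbf w$ by a number and under rescaling of $Q$.

Divide $Q$ into $m^N$ equal cubes, $m\ge3$. Let $\mathcal B$ be the family of those touching $\partial Q$. The others form a cube $Q'$, and we put $L=Q\setminus\overline{Q'}$.

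**LEMMA 4.2.** *There are $\theta_0\in(0,1)$, $m$ and $K$, depending only on $N,M,p$, with the following property. If $0<\theta\le\theta_0$ and $\mathbf w$ is $\theta$-passive on $Q$, there is a tuple $\mathbf w'$ with the same boundary data such that*

1. *$\mathbf w'$ is $E$-elastic on $Q'$ for some $E\in\mathcal E^{\theta/K,K/\theta}$;*
2. *$\mathbf w'$ is $\theta$-passive on each $q\in\mathcal B$, and $\sum_{q\in\mathcal B}\mathcal N_q(\mathbf w')\le\frac12\mathcal N_Q(\mathbf w)$.*

*Proof.* We may assume that $|Q|=1$ and $[\mathbf w]_Q=1$. Step 2 produces a constant $C_1=C_1(N,M)\ge1$, independent of $m$ and $\theta_0$. Put $\theta_0=(2C_1)^{-2}$, and choose $m$ so that

$$64NC_1^2|L|^{1-2/p}\le\tfrac12.\tag{4.1}$$

Suppose that no $K$ works. Then there are $\theta_n\le\theta_0$ and $\theta_n$-passive tuples $\mathbf w^n$, with $[\mathbf w^n]_Q=1$, for which the conclusion fails with $K=n$.

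After orthogonal changes of basis in $\mathbb R^M$, the matrices $W^n=W_Q(\mathbf w^n)$ are diagonal. Subtracting rigid motions and passing to a subsequence, we may assume that $\mathbf w^n\rightharpoonup\mathbf w$ in $W^{1,p}\times L^p$, that $\theta_n\to\theta_\infty\ge0$, and that $W^n\to W\succeq\theta_\infty I$.

*Step 1: confining the differences to $L$.* Let $0\le\chi\le1$ be smooth, equal to one near $\partial Q$ and to zero near $\overline{Q'}$. Let $(u,\sigma)$ be a member of $\mathbf w^n-\mathbf w$. The functional $v\mapsto\int_L(\sigma\nabla\chi)\cdot v$ vanishes on rigid motions, since $\operatorname{div}\sigma=0$ in $Q$. By Rellich's theorem it tends to zero in the dual of $W^{1,p'}(L)$.

By (F1) it is represented by a stress $\tau$ tending to zero in $L^p(L)$. The state $(\chi u,\chi\sigma+\tau)$ vanishes on $Q'$ and has the boundary data of $(u,\sigma)$. These states form tuples $\mathbf y^n\rightharpoonup0$ with $\limsup_n[\mathbf y^n]_Q\le2$.

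The products of the stresses and strains of $\mathbf y^n$ tend to zero in distributions, by integration by parts. They are also bounded in $L^{p/2}$. Hence, for every fixed tuple $\mathbf a$ and every $q\in\mathcal B$,

$$W_q(\mathbf a+\mathbf y^n)\to W_q(\mathbf a).\tag{4.2}$$

In particular, $W_Q(\mathbf w)=W$. Passing to a further subsequence, define $a_q=1+[\mathbf w]_q+\lim_n[\mathbf y^n]_q$. Hölder's inequality gives $\sum_{q\in\mathcal B}a_q^2|q|\le16|L|^{1-2/p}$.

*Step 2: distributing the work.* From a cube of $\mathcal B$, step inward in the first coordinate direction in which it touches $\partial Q$. Repeating this rule gives a path that reaches $Q'$ in at most $N$ steps.

Let $\bar a_q^2$ be the sum of $a_{q'}^2$ over all $q'\in\mathcal B$ whose path contains $q$, including $q'=q$. There are at most $3^N$ such cubes, and each satisfies $\bar a_{q'}\le\bar a_q$. Also $\sum\bar a_q^2\le N\sum a_q^2$. Put

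$$s_q=2C_1\bar a_q,\qquad S=\sum_{q\in\mathcal B}s_q^2|q|,\qquad D=\theta_\infty I+\theta_0W.$$

By (4.1), $0<S\le\frac12$. Since $\theta_0s_q^2=\bar a_q^2$, the matrix $T_q=s_q^2|q|D-W_q(\mathbf w)$ satisfies $|T_q|\le(\sqrt M+2)\bar a_q^2|q|$.

Using Lemma 4.1, move $T_q$ from $Q'$ to $q$ along its path, for each $q$ in turn. We obtain a tuple $\mathbf w^\circ$ in $L^p(Q)$, with the boundary data of $\mathbf w$, such that

$$W_q(\mathbf w^\circ)=s_q^2|q|D,\qquad[\mathbf w^\circ]_q+\lim_n[\mathbf y^n]_q\le C_1\bar a_q=\tfrac12s_q.\tag{4.3}$$

The inequality defines $C_1$. It involves only the constant of Lemma 4.1, the bound on $T_q$, and the number $3^N$.

The matrix $A=W_{Q'}(\mathbf w^\circ)=W-SD$ is diagonal. Since $0\preceq D\preceq2W$, we have $0\preceq A\preceq W$.

*Step 3: filling $Q'$.* Let $0<\eta<S\theta_0/2$. Apply Lemma 3.3 to the data of $\mathbf w^\circ$ on $Q'$, with $\theta=\theta_n$. It gives elastic tuples $\tilde{\mathbf w}^n$, with a constant $K_\eta$ independent of $n$. We claim that, for large $n$,

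$$R^n:=W^n-W_{Q'}(\tilde{\mathbf w}^n)\succeq S\theta_nI.\tag{4.4}$$

The matrix $R^n$ is symmetric. By (3.1) it suffices to show, for each $i$, that

$$W^n_{ii}-(1+\eta)A_{ii}-(\eta+S)\theta_n\ge0 .$$

If $W_{ii}=0$, then $A_{ii}=0$, and the inequality follows from $W^n_{ii}\ge\theta_n$. If $W_{ii}>0$, the left-hand side has a limit of at least $(S\theta_0-2\eta)W_{ii}>0$. This proves (4.4).

By (F1) and the trace theorem, the error in the data on $\partial Q'$ extends to a tuple $\mathbf r^n$ on $L$, with zero data on $\partial Q$ and $L^p$ norm $O(\eta)$. Here and below, implied constants do not depend on $\eta$ or $n$.

The tuple equal to $\tilde{\mathbf w}^n$ on $Q'$ and to $\mathbf w^\circ+\mathbf y^n+\mathbf r^n$ on $L$ has the boundary data of $\mathbf w^n$. By (4.2) and (4.3), its work matrices on the cubes $q\in\mathcal B$ are $s_q^2|q|D+O(\eta)+o(1)$. Their sum is exactly $R^n$.

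*Step 4: restoring reciprocity.* These work matrices differ from $s_q^2|q|R^n/S$ by matrices of size $O(\eta)+o(1)$ whose sum is zero. The cubes of $\mathcal B$ are connected through faces. We can therefore remove the differences by applying Lemma 4.1 along a spanning tree of $\mathcal B$. This leaves $Q'$ untouched and changes strains and stresses by $O(\sqrt\eta)+o(1)$ in $L^\infty$.

Fix $\eta$ small enough. By (4.3) and (4.4), for all large $n$ the resulting tuple $\mathbf w'$ satisfies

$$[\mathbf w']_q\le s_q,\qquad W_q(\mathbf w')=s_q^2|q|R^n/S\succeq\theta_ns_q^2|q|I .$$

Thus it is $\theta_n$-passive on each $q$, and $\sum_q\mathcal N_q(\mathbf w')\le S\le\frac12$. For $n>K_\eta$ this contradicts the choice of $\mathbf w^n$. ∎

**PROPOSITION 4.3.** *There is $K=K(N,M,p)$ such that every $\theta$-passive tuple on a cube, $0<\theta\le1$, has the boundary data of an $E$-elastic tuple with $E\in\mathcal E^{\theta/K,K/\theta}$.*

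*Proof.* Replacing $\theta$ by $\theta_0\theta$, we may assume that $\theta\le\theta_0$. Apply Lemma 4.2 to $Q$, then to every cube of $\mathcal B$, and so on.

After $n$ generations we have a tuple $\mathbf w^n$ with the original boundary data. It is elastic outside a union $U_n$ of cubes on which it is $\theta$-passive, and $\|\mathbf w^n\|^2_{L^2(U_n)}\le2^{-n}\mathcal N_Q(\mathbf w)$. Material once placed is never changed, and $|U_n|\to0$. This defines $E\in\mathcal E^{\theta/K,K/\theta}$ almost everywhere.

The work matrices on the cubes of $U_n$ are positive semidefinite, so

$$\int_{Q\setminus U_n}|\mathbf w^n|^2\le\frac{2K}\theta\operatorname{Tr}W_Q(\mathbf w).$$

Hence $\mathbf w^n$ is bounded in $H^1\times L^2$. Moreover $\sigma_i^n-Ee(u_i^n)\to0$ in $L^2$. Any weak limit point is the required tuple. ∎

### 4.2. Lipschitz domains

We now move work along chains of Whitney cubes, as in the decomposition technique of [4].

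*Proof of Theorem 2.4.* Constants depend only on $\Omega,M,p$. Divide all stresses by $\sqrt{\alpha\beta}$ and put $\theta=\sqrt{\alpha/\beta}$. Then (2.2) gives $\lambda^\top W_\Omega\lambda\ge\theta\|w_\lambda\|_{L^p}^2$.

The right-hand side is $\theta$ times the square of a norm on $\mathbb R^M$. Choose an Auerbach basis for this norm, so that $\|w_i\|_{L^p}=1$ and $\|w_\lambda\|_{L^p}\ge\max_i|\lambda_i|$. Then

$$\|\mathbf w\|_{L^p}^2\le M,\qquad W:=W_\Omega(\mathbf w)\succeq(\theta/M)I.$$

Fix $2<p_0<\min\{p,3\}$. We use Section 4.1 with exponent $p_0$. Let $\mathcal M$ be the maximal operator over cubes, and put $\omega=(\mathcal M(|\mathbf w|^{p_0}\mathbf 1_\Omega))^{2/p_0}$. Write $\omega(G)=\int_G\omega$. The maximal theorem gives $\omega(\Omega)\le C$. Also $|W|\le\omega(\Omega)$, and $\mathcal N_q(\mathbf w)\le\omega(q)$ for every cube $q\subset\Omega$.

By Coifman and Rochberg [3], a power in $(0,1)$ of an almost everywhere finite maximal function is an $A_1$ weight, with a constant depending only on the power and on $N$. In particular, $\omega$ is doubling.

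Take a Whitney decomposition of $\Omega$ and fix one of its cubes $q_0$. Since $\Omega$ is a John domain, every cube $q$ is joined to $q_0$ by a chain of distinct face-adjacent cubes $q'$ such that $q$ lies in the concentric dilate $Cq'$. Put

$$T_q=\frac{\omega(q)}{\omega(\Omega)}W-W_q(\mathbf w).$$

Then $|T_q|\le2\omega(q)$ and $\sum_qT_q=0$. Send each $T_q$ from $q_0$ to $q$ along its chain. The total crossing a face of $q'$ has norm at most $2\omega(Cq')\le C'\omega(q')$.

Realize these totals by Lemma 4.1, in disjoint balls centered on the common faces and comparable in size to the cubes. The changes are square summable. We obtain a tuple $\mathbf w'$ with the same boundary data and with

$$\mathcal N_q(\mathbf w')\le C\omega(q),\qquad W_q(\mathbf w')=\frac{\omega(q)}{\omega(\Omega)}W .$$

It is $c\theta$-passive on every Whitney cube.

Apply Proposition 4.3 on each cube. The squared $L^2$ norm of the replacement on $q$ is at most $C\theta^{-1}\operatorname{Tr}W_q(\mathbf w')$, which is summable. The changes thus converge in $H^1_0\times L^2$ and preserve the boundary data on $\partial\Omega$. The resulting material lies in $\mathcal E^{\theta/K,K/\theta}$. Multiplying stresses and material by $\sqrt{\alpha\beta}$ completes the proof. ∎

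*Proof of Theorem 2.1.* We may assume that $p\le3$. Then traces of $W^{1,p'}$ fields lie in $L^2(\partial\Omega)$. By Korn's inequality and the Hahn–Banach theorem there are fixed $\sigma_i\in L^p$ with

$$\int_\Omega\langle\sigma_i,e(v)\rangle=\int_\Gamma f_i\cdot v\qquad\forall v\in\mathcal V.$$

Given $\mathbf g\in\mathcal C_p(\alpha,\beta)$, extend the $g_i$ to $u_i\in W^{1,p}$ by a bounded linear operator. The tuple $(u_i,\sigma_i)$ satisfies (2.2) with $\alpha/C$ and $C\beta$. By Theorem 2.4, $\mathbf g$ is the response of a material in $\mathcal E^{\alpha/C',C'\beta}$. For $\alpha=K\varepsilon$, $\beta=b/K$ and $K\ge\bar NC'$, this material belongs to $\mathcal E^\varepsilon$.

Conversely, let $\mathbf g$ be the response of $E\in\mathcal E^\varepsilon$, and now put $\sigma_i=Ee(u_i)$. The matrix $W=W(\mathbf g)$ is symmetric, and

$$\lambda^\top W\lambda\ge\varepsilon\|e(u_\lambda)\|^2_{L^2}\ge c\,\varepsilon\|g_\lambda\|_2^2 .$$

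Choose Lipschitz fields $\psi_k\in\mathcal V$ with $\int_\Gamma f_i\cdot\psi_k=\delta_{ik}$. Testing (2.1) with them gives $|\lambda|\le C\|\sigma_\lambda\|_{L^1}$. Since $|\sigma_\lambda|^2\le\operatorname{Tr}E\,\langle\sigma_\lambda,e(u_\lambda)\rangle$, the Cauchy–Schwarz inequality gives

$$|\lambda|^2\le C\Big(\int_\Omega\operatorname{Tr}E\Big)\lambda^\top W\lambda\le Cb|\Omega|\,\lambda^\top W\lambda .$$

Averaging the two lower bounds for $\lambda^\top W\lambda$ proves the second inclusion. ∎

## 5. MDFMO problems with linear displacement constraints

Let $d_1,\dots,d_J\in L^2(\Gamma;\mathbb R^N)$ be linearly independent, with $d_i=f_i$ for $i\le M$. For $E\in\mathcal E^\varepsilon$ put $Y_{kj}=\int_\Gamma d_k\cdot u_j$, and let $\mathcal Y^\varepsilon\subset\mathbb R^{J\times M}$ be the set of all these matrices. Their entries include the compliances and the boundary displacement functionals of [6]. Write $W(Y)$ for the upper $M\times M$ block of $Y$, and define

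$$\mathcal S(\alpha,\beta)=\left\{Y\ \middle|\ W(Y)\in\mathbb S^M,\ \begin{pmatrix}W(Y)-\beta^{-1}I&Y^\top\\Y&\alpha^{-1}I\end{pmatrix}\succeq0\right\}.$$

For finitely many functionals, the gap between the exponents in Theorem 2.1 disappears.

**COROLLARY 5.1.** *There is $K$, independent of $\varepsilon,\bar\rho,\bar v$, such that*

$$\mathcal S(K\varepsilon,\,b/K)\subset\mathcal Y^\varepsilon\subset\mathcal S(\varepsilon/K,\,Kb).$$

*Proof.* The matrix inequality means that $W(Y)\succeq\alpha Y^\top Y+\beta^{-1}I$. Choose Lipschitz $\psi_k\in\mathcal V$ dual to the $d_k$. Given $Y$, the traces $g_j=\sum_kY_{kj}\psi_k$ have the prescribed functionals and satisfy $\|g_\lambda\|_p\le C|Y\lambda|$. Conversely, every response satisfies $|Y\lambda|\le C\|g_\lambda\|_2$. Both inclusions now follow from Theorem 2.1. ∎

Thus, if the objective and the state constraints are linear in $Y$, the optimal value of the MDFMO problem lies between the values of two semidefinite programs whose matrix inequality has order $M+J$. Every feasible point of the inner program is attained exactly by an admissible material. Fixing such finite data does not in general determine the material; see [8].

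*Example.* Let $M=1$, $J=2$ and $Y=(c,y)^\top$. Here $c$ is the compliance and $y$ is an output displacement, which may be directed against the load. Corollary 5.1 shows that the least compliance $c_*(y)$ compatible with a prescribed $y$ satisfies

$$K^{-1}\big(b^{-1}+\varepsilon y^2\big)\le c_*(y)\le2K\big(b^{-1}+\varepsilon y^2\big)$$

whenever $4K^2\varepsilon(b^{-1}+\varepsilon y^2)\le1$. For $\varepsilon\le b/(8K^2)$, the largest attainable gain $|y|/c$ therefore has the exact order $\sqrt{b/\varepsilon}$, for either sign of $y$.

**REMARK 5.2.** The results concern boundary displacements and do not cover stress constraints or tracking in the interior. The materials constructed are only measurable. The constant $K$ comes from the compactness argument in Lemma 4.2, and we have no estimate of its growth with $M$.
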